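# Limits of non-parametric estimation for products of periodic Poisson intensity functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helmers, Mangku and Zitikis estimated a doubly-periodic Poisson intensity, the product of a smooth short-term factor and a step-wise long-term factor, at the rate $n^{-2/5}$ from a window of length $n$. They noted that the model extends to more factors. We determine how far the estimation of the twice differentiable factor survives this extension. The periods are known and satisfy a Diophantine condition that holds almost everywhere. Each of the $d$ long-term factors takes values in $[1/2,2]$ and has at most $K$ jumps per period, at unknown places. For $d=1$ the pointwise minimax error is of order $n^{-2/5}$, whatever $K$ is. For $d=2$ its exact order is $\min\{1,\,n^{-2/5}+(K/n^3)^{2/7}\}$. For every $d\ge3$, uniformly consistent estimation is possible if $K\le n^{2-\delta}$ and impossible if $K\ge n^{2+\delta}$. The lower bounds come from long-term factors whose product imitates a short-term factor.

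*Keywords and phrases:* Poisson process, periodic intensity function, non-parametric estimation, minimax lower bound, nuisance parameter, box norm.

## 1 Introduction and the model

Lu and Garrido (2005) described hurricane arrivals by a Poisson process whose intensity is the product of a short-term and a long-term periodic function. Helmers, Mangku and Zitikis (2007) treated this model non-parametrically. Their long-term factor has $K$ unknown amplitudes, one for each short-term period. For a twice differentiable short-term factor $\lambda_S$, their error in a window of length $n$ is of order $n^{-2/5}$, as if the amplitudes were known. They mention products of more periodic factors but do not pursue them.

If all long-term factors change only at the ends of short-term periods, their product is again a factor of this kind and nothing new happens. We therefore consider cycles that ignore the calendar: the periods are incommensurate and the jumps may fall anywhere. We show that one such cycle is harmless, however irregular it is. Two or more cycles can together imitate $\lambda_S$, and we determine how irregular they must be to do so.

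Take the short-term period as the unit of time. A Poisson process $X$ is observed in $W_n=[0,n]$ and has intensity
$$\lambda(t)=\lambda_S(t)\,g_1(t)\cdots g_d(t),\qquad \lambda_S=e^{u}. \tag{1.1}$$
Here $u$ belongs to the class $\mathcal U$ of $1$-periodic functions with $\int_0^1u=0$ whose derivative is Lipschitz with a given constant $L>0$. The function $g_i$ is measurable, takes values in $[1/2,2]$, and has a known period $T_i$. We estimate $\lambda_S(s)$ at a given point $s$. The values $g_i(s)$ cannot be estimated uniformly, because a step may be arbitrarily short.

Throughout we assume that for every $\epsilon>0$ there is $c_\epsilon>0$ such that
$$|k_1P_1+\dots+k_rP_r|\ge c_\epsilon|k|^{-(r-1)-\epsilon},\qquad k\in\mathbf Z^r\setminus\{0\}, \tag{1.2}$$
whenever $r\in\{2,3\}$ and $P_1,\dots,P_r$ are different entries of the list $1,T_1,\dots,T_d$. By the Borel–Cantelli lemma, this holds for almost all periods. By the theorems of Roth and Schmidt (see Schmidt, 1980), it also holds when $1,T_1,\dots,T_d$ are algebraic and linearly independent over $\mathbf Q$.

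Sums of periodic functions have been studied by Hall and Yin (2003) and, for Poisson intensities, by Chen, Lee and Negahban (2019). The effect studied here comes from multiplication. Its closest relatives are the rates for quadratic functionals and for models with two rough nuisance functions; see Bickel and Ritov (1988), Robins et al. (2009), Shen et al. (2020) and Kennedy et al. (2024). From this literature we take the use of correlated random perturbations and the comparison of mixtures on small clusters of observations. Eliminating multiplicative nuisance effects by cross products is familiar from fixed-effects models (Jochmans, 2017; see also Resende et al., 2025). We know of no earlier minimax results for model (1.1) with $d\ge2$.

Section 2 constructs an estimator for $d\le2$, and Section 3 states the results. Section 4 contains the auxiliary results, including the two imitating constructions. The theorems are proved in Section 5.

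## 2 Constructing an estimator

Let $d=2$. For $a\in T_1\mathbf Z$ and $b\in T_2\mathbf Z$, the long-term factors cancel in
$$\log\frac{\lambda(t)\lambda(t+a+b)}{\lambda(t+a)\lambda(t+b)}=u(t)+u(t+a+b)-u(t+a)-u(t+b).$$
Averaging over $a$ and $b$ modulo $1$ leaves $u(t)$. The numerator and denominator can be estimated by counting pairs of events. There are about $n^2$ lags $a\pm b$, so about $n^3\ell$ pairs are available at resolution $\ell$. This is the source of the exponent $3$.

Choose $h\in[n^{-1/5},1/4]$ and put
$$\ell=n^{-3}h^{-5}\le n^{-2},\qquad M=\lceil h^{-4/3}\rceil .$$
For a residue $p$ modulo $M$, let $E_p$ consist of those $t\in(0,n/4]$ that lie in $[p/M,(p+1)/M)$ modulo $1$. Put $A_q=E_q\cap T_1\mathbf Z$ and $B_r=E_r\cap T_2\mathbf Z$.

By random thinning, split $X$ into a fixed number $m_0$ of independent *copies* of intensity $\lambda/m_0$. Given a copy $X'$ and a preliminary guess $\tilde u\in\mathcal U$, define
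$$Y(t)=m_0\ell^{-1}e^{-\tilde u(t)}X'([t,t+\ell)).$$
Let $S^+_{pqr}$ and $S^-_{pqr}$ be the averages of $Y(t)Y(t+a+b)$ and $Y(t+a)Y(t+b)$, respectively, over $(t,a,b)\in E_p\times A_q\times B_r$. Their expectations lie in $[e^{-4L}/16,\,16e^{4L}]$, and $[\,\cdot\,]_*$ denotes truncation to this interval. Write $\mathrm{Av}_x$ for the average over all $q,r$ and over the $2\lfloor Mh\rfloor+1$ consecutive residues $p$ centred at $\lfloor Mx\rfloor$.

The initial estimator, computed with $\tilde u=0$, is
$$\hat u_0(x)=\mathrm{Av}_x\log\big([S^+_{pqr}]_*/[S^-_{pqr}]_*\big).$$
To pass from $\hat u_k$ to $\hat u_{k+1}$, compute five independent versions of $\hat u_k$ from disjoint groups of copies. Let $\tilde u$ be the $L^2[0,1]$-projection of their pointwise median onto the closed convex set $\mathcal U$. Compute $S^\pm_{pqr}$ from a fresh copy, and a second version $S^\circ_{pqr}$ of $S^-_{pqr}$ from another fresh copy. Then set
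$$\hat u_{k+1}(x)=\tilde u(x)+\mathrm{Av}_x\frac{S^+_{pqr}-S^-_{pqr}}{[S^\circ_{pqr}]_*}. \tag{2.3}$$
The estimator $\hat\lambda_{S,n}(s)$ is obtained by truncating $\hat u_{15}(s)$ to $[-L,L]$ and exponentiating. The number of copies needed is an absolute constant. The construction is designed to attain the optimal order, and we make no claim about its practical performance.

## 3 Statistical properties

Let $R_n(d,K)$ be the minimax root mean-squared error for estimating $\lambda_S(s)$ in model (1.1) when each $g_i$ is a step function with at most $K$ jumps per period. Condition (1.2) is in force and $n$ is sufficiently large. Constants, including those implied by $\asymp$, do not depend on $n$, $K$, $s$ or the unknown functions.

**Theorem 3.1** *Uniformly in $K\ge1$,*
$$R_n(1,K)\asymp n^{-2/5},\qquad R_n(2,K)\asymp\min\Big\{1,\ n^{-2/5}+\Big(\frac K{n^3}\Big)^{2/7}\Big\}.$$

With two long-term factors, the rate $n^{-2/5}$ thus survives exactly when $K=O(n^{8/5})$. Uniform consistency survives exactly when $K=o(n^3)$, although only $O(n)$ events are observed.

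The same phenomenon occurs in classes that do not depend on $n$. Write $\|\cdot\|_2$ for the normalized $L^2$ norm over a period, and put
$$\omega_i(\ell)=\sup_{|z|\le\ell}\|g_i(\cdot+z)-g_i\|_2 .$$

**Theorem 3.2** *Let $d=2$, $\gamma_1,\gamma_2\in[0,1/2]$ and $\gamma=\gamma_1+\gamma_2$. Over the intensities (1.1) with $\omega_i(\ell)\le L\ell^{\gamma_i}$ for all $\ell>0$, the minimax root mean-squared error for $\lambda_S(s)$ is of the exact order*
$$n^{-2/5}+n^{-6\gamma/(2+5\gamma)}.$$

The rate changes at $\gamma=1/5$. For a twice differentiable treatment effect and one covariate, the corresponding term of Kennedy et al. (2024) is $n^{-4\gamma/(2+5\gamma)}$. Periodicity replaces their $n^2$ by $n^3$.

A third long-term factor lowers the critical exponent of $K$ from $3$ to $2$. Further factors do not lower it again.

**Theorem 3.3** *For every fixed $d\ge3$ and $\delta\in(0,1/2)$,*
$$\lim_{n\to\infty}R_n(d,n^{2-\delta})=0,\qquad \liminf_{n\to\infty}R_n(d,n^{2+\delta})>0 .$$

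For $d\ge3$ we determine only this exponent, and not the rate of convergence below it.

## 4 Auxiliary results

We use standard moment formulas for Poisson processes (Last and Penrose, 2017) and the following three facts.

**(F1)** Let $T,T'$ be two of the periods, let $0<\ell\le n^{-2}$, and fix $C$. For large $n$, the inequalities $|iT+jT'|\le C\ell$ and $\min(|i|,|j|)\le Cn$ force $i=j=0$. This follows from (1.2).

**(F2)** Uniformly over arcs $I$ of $\mathbf R/\mathbf Z$, the number of $1\le j\le N$ with $jT_i\in I$ is $N|I|+O(N^\epsilon)$ for every $\epsilon>0$. This is the discrepancy bound for numbers of type $1$ (Kuipers and Niederreiter, 1974, Chapter 2, Theorem 3.2).

**(F3)** If $v$ is a difference of two members of $\mathcal U$, then $\|v\|_\infty\le C\|v\|_2^{4/5}$ and $\|v'\|_\infty\le C\|v\|_\infty^{1/2}$. For the first bound, note that $|v|\ge\|v\|_\infty/2$ on an interval of length $c\|v\|_\infty^{1/2}$ around a maximum of $|v|$. The second is Landau's inequality.

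**Lemma 4.1** *In the setting of Section 2, let $\omega_1(\ell)\omega_2(\ell)\le Ch^2$. Fix $\tilde u\in\mathcal U$ and put $v=u-\tilde u$, $b_n=h^2+\|v'\|_\infty/M$ and*
$$\Box v=v\big(\tfrac pM\big)+v\big(\tfrac{p+q+r}M\big)-v\big(\tfrac{p+q}M\big)-v\big(\tfrac{p+r}M\big).$$
*Then*
$$\mathbf E[S^+_{pqr}]/\mathbf E[S^-_{pqr}]=e^{\Box v}+O(b_n),\qquad \mathrm{Av}_x\Box v=v(x)+O(b_n). \tag{4.4}$$
*For bounded non-random weights $w_{pqr}$,*
$$\mathbf{Var}[S^\pm_{pqr}]=O(h),\qquad \mathbf{Var}[\mathrm{Av}_x\,w_{pqr}S^\pm_{pqr}]=O(h^4). \tag{4.5}$$

**Proof.** By (F2), the quantities $|E_p|$, $\#A_q$ and $\#B_r$ are all of order $n/M$. Also by (F2), every progression $y+T_i\mathbf Z$ has $O(n/M)$ points in $E_p$. Hence the average over $E_p$ of a non-negative $T_i$-periodic function is at most a constant times its mean over a period.

Let $G(t)$ be the average of $g_1g_2$ over $[t,t+\ell)$. Then $\mathbf E[Y(t)]=e^{v(t)}G(t)+O(\ell)$. By (F1), the two counts in each product come from disjoint intervals. Up to $O(b_n)$, the ratio in (4.4) is therefore $e^{\Box v}$ times the ratio of the averages of $G(t)G(t+a+b)$ and $G(t+a)G(t+b)$.

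Periodicity and symmetrization in $z,z'$ give
$$G(t)G(t+a+b)-G(t+a)G(t+b)=\frac1{2\ell^2}\int_0^\ell\!\!\int_0^\ell\Delta_1(b)\Delta_2(a)\,dz\,dz',$$
where
$$\Delta_i(y)=g_i(t+z)g_i(t+y+z')-g_i(t+z')g_i(t+y+z).$$
The average of $\Delta_i(y)^2$ over $t\in E_p$ is $O(\omega_i(\ell)^2)$. By the Cauchy–Schwarz inequality, the two averages differ by $O(h^2)$. This proves the first part of (4.4).

Since $\int_0^1v=0$, averaging $\Box v$ over $q,r$ gives $v(p/M)+O(\|v'\|_\infty/M)$. The symmetric average over $p$ then gives the second part.

Each statistic in (4.5) has the form $\sum_{y\ne y'}H(y,y')$, the sum being over points of $X'$. Here $|H|\le Ck$, where $k$ is the density of
$$(t+z,\ t+a+b+z')\quad\text{or}\quad(t+a+z,\ t+b+z').$$
The variables $t,a,b$ are independent and uniform on the sets $E,A,B$ over which they range in that statistic, and $z,z'$ are independent and uniform on $[0,\ell)$. The marginals of $k$ are bounded by $1/|E|$. By (F1), the lags $b+a$ are $\ell$-separated, and so are the lags $b-a$. Thus $k\le(|E|\,\#A\,\#B\,\ell)^{-1}$.

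The variance formula for a Poisson $U$-statistic of order two bounds the variance by a constant times the sum of the squared $L^2$ norms of $k$ and its marginals. This is at most
$$\frac C{|E|}+\frac C{|E|\,\#A\,\#B\,\ell}.$$
For a single cell the bound is $O(M/n+M^3h^5)=O(h)$. For the average we have $|E|\asymp nh$ and $\#A\asymp\#B\asymp n$, which gives $O(h^4)$. $\square$

The lower bounds use blocks that are periodic with either of two periods and nearly coincide inside the window. They are a version of Rokhlin towers.

**Lemma 4.2** *Let $T,T'$ be two of the periods and let $0<\ell\le n^{-2}$. There are $O(1/(n\ell))$ blocks $\beta$, each consisting of a $T$-periodic set $U_\beta$ with a $T$-periodic function $y_\beta$ on it, and a $T'$-periodic set $V_\beta$ with a $T'$-periodic function $y'_\beta$ on it, such that:*

1. *The $U_\beta$ partition $\mathbf R$, $U_\beta\cap W_n\subset V_\beta$, and each $V_\beta$ meets $O(1)$ others.*
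2. *Modulo its period, each $U_\beta$ is a union of $O(n)$ intervals on which $y_\beta$ is constant. The same holds for $V_\beta$ and $y'_\beta$.*
3. *For $t\in U_\beta\cap W_n$, the number $\bar t=y_\beta(t)+y'_\beta(t)$ satisfies $|\bar t-t|\le\ell$.*
4. *If $t,t'\in V_\beta\cap W_n$, then $|t'-t-iT-jT'|\le2\ell$ for some integers $|i|,|j|\le Cn$ with $iT=y'_\beta(t')-y'_\beta(t)$.*

**Proof.** Put $\Gamma_R=\{iT+jT'+z:|i|,|j|\le Rn,\ |z|\le R\ell\}$. By (F1), $|\Gamma_R|\asymp n^2\ell$ for each fixed $R$. Take a maximal set $\{x_\beta\}\subset W_n$ whose non-zero differences avoid $\Gamma_1$. The sets $x_\beta+\Gamma_{1/2}$ are disjoint and lie in $[-Cn,Cn]$, which bounds their number. By maximality, the sets $x_\beta+\Gamma_1$ cover $W_n$.

Consider points $t=x_\beta+iT+jT'+z$ with $|z|\le\ell$. Let $U^0_\beta$ consist of those with $|j|\le n$, and put $y_\beta(t)=x_\beta+jT'$. Let $V_\beta$ consist of those with $|i|\le(2+T')n/T$, and put $y'_\beta(t)=iT$. In each set the representation is unique by (F1).

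The sets $U_\beta^0$ cover $\mathbf R$, and
$$U^0_\beta\cap W_n\subset V_\beta\cap W_n\subset x_\beta+\Gamma_C .$$
If $V_\beta$ meets $V_{\beta'}$, then by periodicity they meet in $W_n$, so $x_{\beta'}+\Gamma_{1/2}\subset x_\beta+\Gamma_{2C+1}$. Comparing measures shows that there are $O(1)$ such $\beta'$.

Finally, order the blocks and let $U_\beta=U_\beta^0\setminus\bigcup_{\beta'<\beta}U^0_{\beta'}$. Only $O(1)$ of the removed sets meet $U^0_\beta$, which gives property 2. Properties 3 and 4 are read off from the representations. $\square$

We now construct two long-term factors that imitate a bump of $\lambda_S$. Fix a non-zero smooth function $\kappa$ supported in $(0,1)$, with $|\kappa|\le1$ and $\int\kappa=0$. Let $h=1/m$ for an integer $1\le m\le n^{1/5}$. With independent random signs $\sigma_0,\dots,\sigma_{m-1}$ and an independent uniform $\Theta\in[0,1]$, put
$$Z(y)=\sum_{k\in\mathbf Z}\sigma_{k\bmod m}\,\kappa(my-k-\Theta).$$
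The values $Z(y)$ and $Z(y')$ involve a common sign only if $\mathrm{dist}(y-y',\mathbf Z)<h$. Their covariance is $\phi(y-y')$, where
$$\phi(y)=\sum_{l\in\mathbf Z}\int\kappa(x+m(y-l))\kappa(x)\,dx .$$
The function $\phi$ is $1$-periodic, has mean zero, and vanishes at distance $h$ or more from $\mathbf Z$. It satisfies $\phi(0)=\int\kappa^2$ and $|\phi^{(j)}|\le Ch^{-j}$ for $j\le2$.

Apply Lemma 4.2 to $(T_1,T_2)$ with $\ell=c_1n^{-3}h^{-5}$. Give each block an independent copy $Z_\beta$ of $Z$ and an independent Bernoulli variable $\chi_\beta$ with mean $\theta$. Set
$$\xi_1(t)=\sum_\beta\chi_\beta\mathbf 1_{U_\beta}(t)Z_\beta(y_\beta(t)),\qquad \xi_2(t)=\sum_\beta\chi_\beta\mathbf 1_{V_\beta}(t)Z_\beta(s-y'_\beta(t)).$$
Define $\xi_2^*$ like $\xi_2$, with the same $\chi_\beta$ and $\Theta_\beta$ but with fresh signs. These functions are uniformly bounded. With $\rho=\theta\epsilon_1\epsilon_2$ and $f(t)=1+\rho\phi(t-s)$, consider the random intensities
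$$\lambda^{(1)}=(1+\epsilon_1\xi_1)(1+\epsilon_2\xi_2),\qquad \lambda^{(0)}=f\,(1+\epsilon_1\xi_1)(1+\epsilon_2\xi_2^*). \tag{4.6}$$

**Lemma 4.3** *There is $c_1>0$ such that, if $0<\epsilon_1,\epsilon_2\le c_1$ and $\rho\le c_1h^2$, the two mixed Poisson laws on $W_n$ defined by (4.6) are at total variation distance $O(\rho h^{-2}+n^{-1})$.*

**Proof.** Replacing $f(t)$ by $f(\bar t)$ changes the second law by $O(n\ell\rho/h)=O(1/n)$. We make this replacement. Both intensities then have mean $f(\bar t)$ at every $t\in W_n$, and both lie in $[1/2,3/2]$ if $c_1$ is small.

Generate either process from a Poisson process $\Pi$ of rate $2$ by retaining $t$ with probability $\lambda(t)/2$. It suffices to compare the joint laws of $\Pi$ and the retention marks. Join two points of $\Pi$ if they lie in a common $V_\beta$. Given $\Pi$, the marks of different components are independent. An isolated point has the same mark law under both hypotheses.

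Call an ordered pair $(t,t')\in W_n^2$ *special* if $|t'-t-iT_1-jT_2|\le2\ell$ for some $|i|,|j|\le Cn$ such that $t$ or $t+iT_1$ is within $2h$ of $s+\mathbf Z$. The special pairs have measure $O(n^3h\ell)$.

Suppose that a component has at least two points and no edge that is special in either direction. Then $f(\bar t)=1$ on it. By properties 3 and 4, no sign enters both some $\xi_1(t)$ and some $\xi_2(t')$ with $t,t'$ in the component. Hence its two mark laws coincide.

In any component of size $k$, the two probabilities of a given mark pattern differ by at most $C^k\rho$. To see this, replace $f$ by $1$ at a cost $O(k\rho)$, and expand the probability in monomials of the $\epsilon_1\xi_1(t)$ and $\epsilon_2\xi_2(t)$. Monomials of one kind only have equal expectations under the two hypotheses. A mixed monomial has expectation at most $C^k\rho$ in absolute value, because $\mathbf E|\xi_1(t)|\le\theta$.

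Every pattern has probability at least $4^{-k}$. So the $\chi^2$ divergence of the component, and with it the Kullback–Leibler divergence, is at most $C^k\rho^2$.

A component with a special edge has a spanning tree containing that edge. The possible neighbours of a point have measure $O(n^2\ell)$. By Cayley's formula, the expected number of such components of size $k$ is at most
$$\frac{2^k}{k!}\,k^{k-2}\cdot2k\cdot Cn^3h\ell\,(Cn^2\ell)^{k-2}.$$
Since $n^2\ell\le c_1$, for small $c_1$ the total divergence is at most
$$\rho^2n^3h\ell\sum_{k\ge2}C^k(n^2\ell)^{k-2}=O(\rho^2h^{-4}).$$
Pinsker's inequality completes the proof. $\square$

In this construction, pairs of events in a common block still carry information. A third factor can hide that information.

**Lemma 4.4** *Let $\delta>0$, let $\epsilon>0$ be a sufficiently small constant, and put $f(t)=1+\frac14\epsilon^3\cos2\pi(t-s)$. There are random step functions $g_1,g_2,g_3$ with periods $T_1,T_2,T_3$, values in $[1/2,2]$ and $O(n^{2+\delta/2})$ jumps per period, with the following property. On $W_n$, the total variation distance between the mixed Poisson process with intensity $g_1g_2g_3$ and the Poisson process with intensity $f$ tends to zero.*

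**Proof.** Put $\ell=n^{-2-\delta/2}$. For $\nu$ modulo $3$, let *family $\nu$* be the blocks of Lemma 4.2 for $(T_\nu,T_{\nu+1})$. Colour each family with a bounded number of colours so that the sets $V_\beta$ of one colour are disjoint.

For each triple of colours $\alpha=(\alpha_1,\alpha_2,\alpha_3)$, take independent uniform phases $\zeta_{\nu\alpha\beta}$ on the unit circle. Write $\mathrm e(x)=e^{2\pi\mathrm ix}$, $k_1=1$ and $k_2=k_3=0$. Define
$$F_{\nu\alpha}=\sum_\beta\zeta_{\nu\alpha\beta}\mathbf 1_{U_\beta}\,\mathrm e(k_\nu(y_\beta-s)),\qquad F'_{\nu\alpha}=\sum_\beta\overline{\zeta_{\nu\alpha\beta}}\,\mathbf 1_{V_\beta}\,\mathrm e(k_\nu y'_\beta),$$
where the sums run over the blocks of family $\nu$ with colour $\alpha_\nu$. Set
$$g_\nu=1+\epsilon\,\mathrm{Re}\sum_\alpha F_{\nu\alpha}F'_{\nu-1,\alpha},\qquad \lambda=g_1g_2g_3 .$$
Then $g_\nu$ is $T_\nu$-periodic, equals $1+O(\epsilon)$, and has $O(1/\ell)$ jumps per period.

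On $W_n$ the products $F_{\nu\alpha}F'_{\nu\alpha}$ are non-random, and
$$\sum_\alpha\prod_\nu F_{\nu\alpha}(t)F'_{\nu\alpha}(t)=\mathrm e(\bar t-s),$$
where $\bar t$ refers to family $1$. Expand $\lambda(t)$ and average over the phases of any two families. Family $\nu$ occurs only in $g_\nu$ and $g_{\nu+1}$. A term survives averaging over this family only if it takes the constant from both factors, or takes from both the same $\alpha$ and the same conjugation. Two families link all three factors. Therefore, for each $\nu$,
$$\mathbf E[\lambda(t)\mid\text{phases of family }\nu]=f(\bar t). \tag{4.7}$$

Use $\Pi$ as in the previous proof. Join two points by an edge of type $\nu$ if they lie in a common $V_\beta$ of family $\nu$. Call a cycle *mixed* if it uses more than one type. Cycles of length two are allowed.

Suppose that $\Pi$ has no mixed cycle. Every non-empty $S\subset\Pi$ has a point $t$ whose removal does not disconnect its component in $S$. All edges from $t$ within $S$ have one type, since otherwise they would lie on a mixed cycle. The phases of the other two families that enter $\lambda(t)$ therefore enter no other $\lambda(t')$ with $t'\in S$. By (4.7) and induction,
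$$\mathbf E\prod_{t\in S}\lambda(t)=\prod_{t\in S}f(\bar t).$$
So the marks are independent with probabilities $f(\bar t)/2$. Replacing $\bar t$ by $t$ costs $O(n\ell)$. It remains to show that mixed cycles are unlikely.

The expected number of paths through $k_0$ points is $O(n(n^2\ell)^{k_0-1})$, which is $o(1)$ for a fixed $k_0>1+2/\delta$. Consider then a mixed cycle of length $k<k_0$. By property 4, its increments are described, up to $O(\ell)$, by $2k$ integers of size $O(n)$. The increments sum to zero, so (1.2) with $r=3$ forces the total coefficient of each of $T_1,T_2,T_3$ to vanish.

A mixed cycle involves all three periods. These are therefore three independent equations, and they leave $O(n^{2k-3})$ choices of the integers. Each choice confines the points to a set of measure $O(n\ell^{k-1})$. The expected number of such cycles is thus $O((n^2\ell)^{k-1})=o(1)$. $\square$

The last two lemmas serve the upper bound in Theorem 3.3. They show that only $e^{o(n)}$ candidates for each long-term factor need to be examined.

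Let $K=n^{2-\delta}$ with $0<\delta<1/2$. Fix one long-term period $T$, and list the other $d$ periods, including $1$, as $P_1,\dots,P_d$. We work in $L^2(\mathbf R/T\mathbf Z)$, give all spaces their uniform probability measures, and write $|w|_{BV}$ for the variation over a period.

Let $k$ be the difference of two independent uniform variables on $\{1,\dots,N\}$, where $N=\lfloor n^{1-\delta/4}\rfloor$. Define
$$\mathcal D_0w=1,\qquad \mathcal D_rw=\mathbf E_k\big[w_k\,\mathcal D_{r-1}(ww_k)\big],\qquad w_k=w(\cdot+kP_r).$$
These are the dual functions of Gowers box norms; see Tao and Ziegler (2016). If $|w|\le1$ and each $\psi_j$ is $P_j$-periodic with $|\psi_j|\le1$, then, uniformly,
$$\Big|\frac1n\int_0^nw\,\psi_1\cdots\psi_r\Big|^{2^r}\le\langle w,\mathcal D_rw\rangle+o(1),\qquad 1\le r\le d. \tag{4.8}$$
Indeed, put $F=w\psi_1\cdots\psi_{r-1}$, average the integral over the shifts $P_r,\dots,NP_r$, and apply the Cauchy–Schwarz inequality. The squared average is at most $\mathbf E_k\,n^{-1}\int_0^nF(t)F(t+kP_r)\,dt+O(N/n)$. For $r=1$ this gives (4.8). For larger $r$, use Jensen's inequality and induction.

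The next proof starts from the almost periodicity of dual functions, as in Tao (2006), and uses it on many scales at once. Over finite fields, Bhattacharyya and Gopi (2015) obtained small nets for Gowers norms from an inverse theorem. We do not need one.

**Lemma 4.5** *Let $H_r(B,\eta)$ be the logarithm of the least size of an $\eta$-net in $L^2$ for $\{\mathcal D_rw:|w|\le1,\ |w|_{BV}\le BK\}$. For fixed $B$ and $\eta\in(0,1)$, we have $H_d(B,\eta)=o(n)$.*

**Proof.** By truncation, net elements may be taken bounded by $1$. Fix an integer $J>2d/\delta$ and put $m=\lfloor n^{(1-\delta/2)/J}\rfloor$. We prove by induction that $H_r(B,\eta)=O(m^rn^{1-\delta/2})$, which suffices. The case $r=0$ is trivial.

Let $D=\mathcal D_rw$, $D_k=\mathcal D_{r-1}(ww_k)$ and $P=P_r$. For $0\le j\le m^J$, the laws of $k$ and $k+j$ differ by $o(1)$ in total variation. Hence
$$D(x+jP)=\mathbf E_k\big[w(x+kP)\,D_{k-j}(x+jP)\big]+o(1). \tag{4.9}$$
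For $0\le i<J$, let $j$ range over $\mathcal J_i=\{0,m^i,\dots,(m-1)m^i\}$, and define the isometry $(I_iF)(x,j)=F(x+jP)$.

By random sampling, the expectation in (4.9) is within $\eta$, in $L^2(x,j)$, of an average over some $R=\lceil\eta^{-2}\rceil$ values $k_1,\dots,k_R$. Replace each $D_{k_l-j}$ by an element $\tilde D_{lj}$ of an $\eta$-net of order $r-1$ and parameter $2B$. Then $\|I_iD-\Phi c\|\le3\eta$, where
$$(\Phi c)(x,j)=\frac1R\sum_{l=1}^R\tilde D_{lj}(x+jP)\,c(x,l),\qquad c(x,l)=w(x+k_lP).$$

Put $A=\Phi(\Phi^*\Phi+\eta^2)^{-1}\Phi^*$ and $Q_i=I_i^*AI_i$. We have $0\le A\le1$ and $\|(1-A)\Phi\|\le\eta$. So $Q_i$ is a contraction and $\|Q_iD-D\|\le4\eta$. The operator $\Phi$ acts separately for each $x$, through a matrix with entries bounded by $1$. Consequently $Q_i$ is a finite sum of weighted shifts, and
$$|Q_iF(x)|\le\frac1{\eta^2m^2}\sum_{j,j'\in\mathcal J_i}|F(x+(j'-j)P)| .$$

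Let $Q_J$ average over $[x,x+\ell]$, with $\ell=\eta^2/K$. Since $|D|_{BV}\le2^rBK$, we have $\|Q_JD-D\|\le C\eta$. Thus $Q=Q_0\cdots Q_J$ satisfies $\|QD-D\|\le C\eta$, with $C$ independent of $\eta$.

The kernel of $Q$ is dominated by $\eta^{-2J}$ times the density of $(j'-j)P+z$ modulo $T$. Here $j,j'$ are uniform on $\{0,\dots,m^J-1\}$ and $z$ is uniform on $[0,\ell]$. By (1.2), the points $j'P$ are $\ell$-separated modulo $T$. The density is therefore $O(1/(m^J\ell))$, and
$$\|Q\|_{HS}^2\le C_\eta\,n^{1-\delta/2}.$$
Hence $Q$ has at most $C_\eta n^{1-\delta/2}$ singular values above $\eta$. It follows that $D$ is within $C\eta$ of the unit ball of a subspace of at most that dimension.

This subspace is determined by $Q$, and $Q$ is determined by $JRm$ net elements. Covering each of these balls, we obtain
$$H_r(B,C\eta)\le JRm\,H_{r-1}(2B,\eta)+C_\eta\,n^{1-\delta/2}.$$
This completes the induction. $\square$

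Let $\mathcal B_T$ be the set of $T$-periodic functions with values in $[1/2,2]$ and variation at most $2K$, taken right-continuous. It is closed and convex in $L^2$. The next argument follows the weak regularity lemmas of Frieze and Kannan (1999) and Trevisan, Tulsiani and Vadhan (2009).

**Lemma 4.6** *Fix $\epsilon>0$. To each $\tilde g\in\mathcal B_T$ one can assign a set $\mathcal N(\tilde g)\subset\mathcal B_T$, of size $e^{o(n)}$ uniformly in $\tilde g$, with the following property for large $n$. For every $g\in\mathcal B_T$ there is $\bar g\in\mathcal N(\tilde g)$ such that*
$$\Big|\frac1n\int_0^n(g-\bar g)\,\psi\,\psi_1\cdots\psi_d\Big|\le\epsilon$$
*for both $\psi=1$ and $\psi=\frac12\log(\bar g/\tilde g)$, and for all $P_j$-periodic $\psi_j$ with $|\psi_j|\le1$.*

**Proof.** Start with $\bar g=1$. For both choices of $\psi$, the function $w=(g-\bar g)\psi/2$ satisfies $|w|\le1$ and $|w|_{BV}\le BK$, with an absolute constant $B$. Stop if $\langle w,\mathcal D_dw\rangle\le\eta$ for both. For small $\eta$, the assertion then follows from (4.8).

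Otherwise, an element $D$ of the $(\eta/2)$-net of Lemma 4.5 satisfies $\langle g-\bar g,\psi D\rangle>\eta$ for one of the two $\psi$. Replace $\bar g$ by the projection of $\bar g+\eta\psi D$ onto $\mathcal B_T$. This lowers $\|g-\bar g\|_2^2$ by at least $\eta^2$, so there are at most $\eta^{-2}$ steps. Given $\tilde g$, each step is specified by one of $e^{o(n)}$ choices. Let $\mathcal N(\tilde g)$ be the set of all possible outcomes. $\square$

## 5 Proofs

**Proof of the upper bounds in Theorems 3.1 and 3.2.** Suppose that $\omega_1(\ell)\omega_2(\ell)\le Ch^2$, and put
$$e_k=\sup_x\big(\mathbf E[(\hat u_k(x)-u(x))^2]\big)^{1/2}.$$
Lemma 4.1 gives $e_0=O(h^{1/2})$.

Consider (2.3) conditionally on $\tilde u$, and put $v=u-\tilde u$. Given also the $S^\circ_{pqr}$, the correction term has variance $O(h^4)$ by (4.5). By (4.4), its mean is
$$\mathrm{Av}_x\Big\{\big(\Box v+O(b_n+\|v\|_\infty^2)\big)\,\frac{\mathbf E[S^-_{pqr}]}{[S^\circ_{pqr}]_*}\Big\}.$$
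The last ratio is bounded and differs from $1$ by $O(h^{1/2})$ in root mean square. The conditional root mean-squared error is therefore
$$O\big(b_n+h^{1/2}\|v\|_\infty+\|v\|_\infty^2\big).$$

The median of five independent versions of $\hat u_k(x)$ deviates from $u(x)$ by more than $ye_k$ with probability at most $10y^{-6}$. Projection onto $\mathcal U$ is a contraction, so $\mathbf E\|v\|_2^4\le Ce_k^4$. Together with (F3), this gives
$$e_{k+1}\le C\big(h^2+h^{4/3}e_k^{2/5}+h^{1/2}e_k^{4/5}+e_k^{8/5}\big).$$
For $a\in[1/2,2]$, each of $\frac43+\frac25a$, $\frac12+\frac45a$ and $\frac85a$ is at least $a+\frac1{10}$. Hence $e_k=O(h^{1/2+k/10})$ for $k\le15$, and $\hat\lambda_{S,n}(s)$ has error $O(h^2)$.

It remains to choose $h$.

- For step functions, $\omega_i(\ell)^2\le CK\ell$. Take $h=\max\{n^{-1/5},(K/n^3)^{1/7}\}$.
- In Theorem 3.2, take $h=\max\{n^{-1/5},n^{-3\gamma/(2+5\gamma)}\}$.
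- For $d=1$, adjoin $g_2=1$, with a period $T_2$ for which (1.2) holds with $r=2$. This is all that Lemma 4.1 uses, and almost every $T_2$ qualifies. Then $\omega_2=0$, and we take $h=n^{-1/5}$.

If the resulting $h$ exceeds $1/4$, a constant estimator suffices. $\square$

**Proof of the lower bounds in Theorems 3.1 and 3.2.** We use the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4). Suppose that two priors each give mass at least $7/8$ to the model, that their mixture laws are within $1/4$ in total variation, and that they fix values of $\lambda_S(s)$ differing by $\Delta$. After conditioning the priors on the model, the distance is at most $1/2$. The minimax error is therefore at least $c\Delta$.

For $f=1+\rho\phi(\cdot-s)$, put $c_f=\exp\int_0^1\log f$. Jensen's inequality gives $1-\rho\le c_f\le1$. Take $\lambda_S=f/c_f$ and absorb $c_f$ into $g_1$. If $\rho/h^2$ is small, then $\log\lambda_S\in\mathcal U$ and $\lambda_S(s)\ge1+\rho\phi(0)$. We compare this with $\lambda_S=1$. Below, $c_2>0$ is a small constant chosen after $c_1$.

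First take constant long-term factors, $m=\lfloor n^{1/5}\rfloor$ and $\rho=c_2h^2$. The Poisson laws with intensities $f$ and $1$ have Kullback–Leibler divergence $O(n\rho^2h)=O(c_2^2)$. This gives the bound $cn^{-2/5}$ in all cases.

For the other term in Theorem 3.1, monotonicity in $K$ lets us assume that $n^{8/5}\le K\le n^3$. Use (4.6) with
$$m=\lfloor(n^3/K)^{1/7}\rfloor,\qquad \epsilon_1=\epsilon_2=c_1,\qquad \theta=c_2h^2 .$$
By Lemma 4.2, the expected total number of jumps of the two factors is $O(\theta/\ell)=O(c_2K)$. By Markov's inequality, both priors give mass at least $7/8$ to the model. Lemma 4.3 bounds the distance between the mixtures by $1/4$. The separation is of order $h^2\asymp(K/n^3)^{2/7}$.

For Theorem 3.2 we may assume that $\gamma<1/5$. Use (4.6) with
$$m=\lfloor n^{3\gamma/(2+5\gamma)}\rfloor,\qquad \epsilon_i=c_2\ell^{\gamma_i},\qquad \theta=1 .$$
The factors have $O(1/\ell)$ jumps, so
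$$\omega_i(z)\le C\epsilon_i\min\{1,(z/\ell)^{1/2}\}\le Lz^{\gamma_i}.$$
Moreover, $\rho=c_2^2\ell^\gamma\asymp c_2^2h^2$. Lemma 4.3 gives the lower bound $ch^2\asymp n^{-6\gamma/(2+5\gamma)}$. $\square$

**Proof of Theorem 3.3.** The lower bound follows from Lemma 4.4. We take $g_4=\dots=g_d=1$ and normalize $f$ as above. The two values of $\lambda_S(s)$ then differ by at least the constant $\epsilon^3/4$.

For the upper bound, fix $\epsilon\in(0,1)$ and a finite $\epsilon$-net $\mathcal U_\epsilon\subset\mathcal U$ in the uniform norm. A *candidate* is a tuple $(\tilde u,\tilde g_1,\dots,\tilde g_d)\in\mathcal U\times\prod_i\mathcal B_{T_i}$, with intensity $\tilde\lambda=e^{\tilde u}\prod_i\tilde g_i$. Its *neighbours* are the members of $\mathcal U_\epsilon\times\prod_i\mathcal N(\tilde g_i)$. Put
$$\Lambda_n(\tilde\lambda)=\frac1n\int_0^n\log\tilde\lambda\,dX-\frac1n\int_0^n\tilde\lambda,\qquad \Lambda=\mathbf E[\Lambda_n].$$
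There is a known constant $C_0$ with $|\Lambda|\le C_0$.

Start from $(0,1,\dots,1)$. Move to a neighbour whenever this increases $\Lambda_n$ by more than $3\epsilon$, making at most $\lceil2C_0/\epsilon\rceil+1$ moves. Let $\tilde\lambda$ be the final candidate, and estimate $\lambda_S(s)$ by $e^{\tilde u(s)}$.

The candidates that can be examined form a non-random set of size $e^{o(n)}$, and their log-intensities are uniformly bounded. By Bernstein's inequality, $|\Lambda_n-\Lambda|\le\epsilon$ on this set with probability tending to one, uniformly over the model. On that event each move increases $\Lambda$ by more than $\epsilon$, so the search stops before reaching the limit on moves. Hence $\Lambda(\bar\lambda)-\Lambda(\tilde\lambda)\le5\epsilon$ for every neighbour $\bar\lambda$.

Choose the neighbour with $\|\bar u-u\|_\infty\le\epsilon$ and with the $\bar g_i$ that Lemma 4.6 provides for the true $g_i$. Then
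$$\Lambda(\bar\lambda)-\Lambda(\tilde\lambda)=\frac1n\int_0^n\Big(\bar\lambda\log\frac{\bar\lambda}{\tilde\lambda}-\bar\lambda+\tilde\lambda\Big)+\frac1n\int_0^n(\lambda-\bar\lambda)\log\frac{\bar\lambda}{\tilde\lambda}. \tag{5.10}$$
In the last integral, telescope $\lambda-\bar\lambda$ by changing one factor at a time, and write
$$\log(\bar\lambda/\tilde\lambda)=v+\sum_i\log(\bar g_i/\tilde g_i),\qquad v=\bar u-\tilde u .$$
Each resulting term either contains $e^u-e^{\bar u}$ or is a bounded multiple of an integral in Lemma 4.6. So the last term of (5.10) is $O(\epsilon)$. The first integrand is at least $c\log^2(\bar\lambda/\tilde\lambda)$. Consequently,
$$\frac1n\int_0^n\log^2(\bar\lambda/\tilde\lambda)=O(\epsilon).$$

The function $v$ is Lipschitz and has mean zero. By (F2), its averages along the progressions $y+T_i\mathbf Z$ tend to zero uniformly. Thus $n^{-1}\int_0^nv\log(\bar g_i/\tilde g_i)=o(1)$, and
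$$\|v\|_2^2=\frac1n\int_0^nv\log(\bar\lambda/\tilde\lambda)+o(1)\le C\epsilon^{1/2}+o(1).$$
By (F3) and the boundedness of the estimator, $\limsup_nR_n(d,n^{2-\delta})\le C\epsilon^{1/5}$. Since $\epsilon$ is arbitrary, the proof is complete. $\square$

## References

Bhattacharyya, A. and Gopi, S. (2015). Lower bounds for constant query affine-invariant LCCs and LTCs. arXiv:1511.07558.

Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, **50**, 381–393.

Chen, N., Lee, D.K.K. and Negahban, S. (2019). Super-resolution estimation of cyclic arrival rates. *Ann. Statist.*, **47**, 1754–1775.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, **19**, 175–220.

Hall, P. and Yin, J. (2003). Nonparametric methods for deconvolving multiperiodic functions. *J. Roy. Statist. Soc. B*, **65**, 869–886.

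Helmers, R., Mangku, I.W. and Zitikis, R. (2007). A non-parametric estimator for the doubly-periodic Poisson intensity function. Report PNA-R0701, CWI, Amsterdam.

Jochmans, K. (2017). Two-way models for gravity. *Rev. Econ. Statist.*, **99**, 478–485.

Kennedy, E.H., Balakrishnan, S., Robins, J.M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.*, **52**, 793–816.

Kuipers, L. and Niederreiter, H. (1974). *Uniform Distribution of Sequences.* Wiley, New York.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press, Cambridge.

Lu, Y. and Garrido, J. (2005). Doubly periodic non-homogeneous Poisson models for hurricane data. *Statistical Methodology*, **2**, 17–35.

Resende, L., Lecué, G., Wilner, L. and Choné, P. (2025). Statistical inference in large multi-way networks. arXiv:2512.02203.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.*, **3**, 1305–1321.

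Schmidt, W.M. (1980). *Diophantine Approximation.* Springer, Berlin.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.*, **48**, 3589–3618.

Tao, T. (2006). A quantitative ergodic theory proof of Szemerédi's theorem. *Electron. J. Combin.*, **13**, R99.

Tao, T. and Ziegler, T. (2016). Concatenation theorems for anti-Gowers-uniform functions and Host–Kra characteristic factors. arXiv:1603.07815.

Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *Proc. 24th IEEE Conference on Computational Complexity*, 126–136.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
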